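\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dsc}{\delta_n^{\mathrm{sc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Optimal localization of neural network changes]{Optimal Localization of Neural Network Changes in Non-linear (Auto-)Regression, and the Limits of Score Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a time series with $d$ lagged or exogenous regressors whose regression function changes, away from the ends of the sample, by a shallow network of arbitrary width and bounded variation norm of order $s$. We assume geometrically ergodic regimes with bounded densities and light-tailed errors, an unknown pre-change function of moderate complexity, and that a fixed share of the change shows in the regression function on a given ball. For changes of $L^2$-size $\delta$, down to the detection boundary, the minimax localization error has exact order
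\[
\delta^{-2}+(n\delta^4)^{-1-d/(2s-1)}.
\]
It is attained by the CUSUM of a deliberately overfitted network. We also determine how far score-type CUSUM tests with a bounded weight function can be improved by tuning. For i.i.d.\ exogenous regressors, and error laws that may depend on the regressors and the regime, their best separation rate is $n^{-(2s-1)/(d+4s-2)}$. This is the optimum over all widths, training methods and weight matrices that ignore the time order, where separation means a margin of the order of the null fluctuations. For $s=1$, the case of sigmoid networks, this rate is $n^{-1/(d+2)}$, whereas the detection boundary lies below $n^{-1/4}$ in every dimension.
\end{abstract}

\maketitle

\section{Introduction}

A regression model fitted to a long record is useful only if the relation it describes has stayed the same. When no parametric form is known, a neural network is a natural working model. Kirch and Tadjuidje Kamgaing \cite{KT} test for a change by cumulating the residuals of a fitted network. Kirch and Schwaar \cite{KS} cumulate the whole score vector and measure it in a norm given by a matrix $A$. They show that a fixed change which is visible to the network is located with error $O_P(1)$, and they leave open how the number of neurons and the matrix $A$ should be chosen. Two questions lie behind this. How precisely can a small change of network form be located by any method? And how close to the limits of detection does the best network with the best $A$ come?

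Nonparametric tests and estimators for time series regression are given in \cite{MN,MS}. Geng and Michailidis \cite{GM} use networks to locate changes whose squared size exceeds a multiple of the noise variance. Bastian, Kutta and Langer \cite{BKL} monitor network residuals, and Paik et al.\ \cite{PCGT} construct a two-sample test from network balls. Both prove consistency against fixed alternatives. None of these papers determines minimax rates. For a change of size $\delta$ in a univariate mean, the optimal localization error is of order $\delta^{-2}$, see \cite{VFLR}.

In this work we answer both questions for changes in the variation ball of order $s$. This ball contains sigmoid networks for $s=1$ and ReLU networks for $s=2$. We assume light-tailed errors, geometrically ergodic regimes with bounded densities, and a change point away from the ends of the sample. The pre-change function is unknown and satisfies a covering condition, and a fixed share of the change has to show in the regression function on a given ball.

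Our main result is that the minimax localization error is of exact order
\begin{equation}\label{rate}
r_n(\delta)=\delta^{-2}+(n\delta^4)^{-1-\beta},\qquad \beta=\frac d{2s-1}.
\end{equation}
The first term is the error of an oracle that knows both regimes. The second term is the price for learning the change. It reaches $n$ at
\begin{equation}\label{boundary}
\delta_n=n^{-\frac14-\frac1{4(1+\beta)}},
\end{equation}
and as a by-product we find that $\delta_n$ is the detection boundary. The second regime continues from the last values of the first one, a case that is excluded in \cite{KS}. The lower bounds hold for every number of lags.

Our second result concerns i.i.d.\ exogenous regressors. It gives the exact separation rate, in the sense of Theorem~\ref{thm:score}, of the family of all score tests with a bounded weight function whose network and matrix $A$ are computed without regard to the time order. This rate is polynomially worse than $\delta_n$ for all $d$ and $s$, its exponent tends to zero as $d$ grows, and it is attained without any training. Barron \cite{B93} proved a curse of dimensionality for approximation by fixed basis functions. Here the basis may be learned from the pooled data in an arbitrary way.

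Several of our tools are known. Learning a projection on one part of the data and testing on another appears in \cite{WS,KJSM}, and Zhang and Shao \cite{ZS} use the two ends of a time series for this purpose. We use the integral representation of Murata \cite{Mu} and the ridgelet sparsity found by Cand\`es \cite{Ca}. Nearly orthogonal ridge functions were used by Siegel and Xu \cite{SX}. Scale-dependent thresholds and sparse priors for testing go back to Lepski and Spokoiny \cite{LS}, whose exponent agrees with \eqref{boundary} for $d=1$.

Section~\ref{sec:model} introduces the model and the network. Section~\ref{sec:proc} treats tests and then estimators, and Section~\ref{sec:comp} compares the rates. All proofs are collected in the attachment.

\section{Modeling with neural networks}\label{sec:model}

\subsection{Model}

\begin{itemize}
\item[\textbf{N.1}] Let $Y_t=(X_{t-1},\dots,X_{t-p},V_t)\in\R^d$, where $0\le p\le d$ and $V_t\in\R^{d-p}$ is exogenous. Put $Z_t=(X_t,Y_t)$ and $\F_t=\sigma(Z_1,\dots,Z_{t-1},Y_t)$.
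\end{itemize}

We observe $Z_1,\dots,Z_n$. Given $\F_t$, the variables $X_t$ and $V_{t+1}$ are independent with densities $f_z(\cdot\,|Y_t)$ and $f_V(\cdot\,|V_t)$. Here $z=1$ for $t\le m$ and $z=2$ for $t>m$. If $g_z(y)$ is the mean of $f_z(\cdot\,|y)$, then
\[
X_t=\begin{cases}g_1(Y_t)+\varepsilon_t,&t\le m,\\ g_2(Y_t)+\varepsilon_t,&t>m,\end{cases}
\qquad \E[\varepsilon_t\,|\,\F_t]=0 .
\]
All densities are unknown. We write $P_z$ for the transition kernel of $(Y_t)$ in regime $z$, and $\Delta=g_2-g_1$.

\begin{itemize}
\item[\textbf{N.2}] Let $B=\{|y|\le2\}$ and $\|\Delta\|^2=\int_{|y|\le1}\Delta^2\,dy$. For an integer $s\ge1$, the variation norm is
\[
|\Delta|_s=\inf\Big\{\sum_i\big(\sup|\psi_i|+\mathrm{TV}(\psi_i^{(s-1)})\big):\ \Delta(y)=\sum_i\psi_i(\langle\omega_i,y\rangle)\text{ on }B\Big\}.
\]
The sums are finite, $|\omega_i|=1$, and supremum and total variation refer to $[-2,2]$. By $\|\cdot\|_2$ we denote $L^2$-norms for Lebesgue measure.
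\end{itemize}

Consider a network $\sum_i\nu_i\psi(\langle a_i,y\rangle+b_i)$. For a monotone sigmoid $\psi$ its norm $|\cdot|_1$ is at most $2\sum|\nu_i|$, whatever the width and the inner weights. For the ReLU its norm $|\cdot|_2$ is at most $3\sum|\nu_i|(|a_i|+|b_i|)$. The radii of the balls are only a normalization.

Fix $\eta\in(0,1/2)$, a class $\mathcal G$ of functions with $0\in\mathcal G$, and a constant $K$. We take $K\ge K_0(d,s)$, so that the models used in the lower bounds are admitted.

\begin{itemize}
\item[\textbf{A.1}] The densities $f_1,f_2,f_V$ are at most $K$, and $\int e^{|x|/K}f_z(x|y)\,dx\le K$ for $y\in B$.
\item[\textbf{A.2}] $P_z$ has an invariant density $\pi_z$ with $\pi_z\ge1/K$ on $B$, and
\[
\|P_z^j(y,\cdot)-\pi_z\|_{TV}\le K(1+|y|)e^{-j/K}.
\]
The second moments of $\pi_1$, $\pi_2$, $\pi_1P_2$ and of all $Y_t$ are at most $K$.
\item[\textbf{A.3}] If $p\ge1$, then $g_1\in\mathcal G$, and $\mathcal G$ has the following property. For all $\kappa>0$ and $n\ge2$ there is a set $\mathcal M$ of at most $n^{C(\kappa)}$ functions such that each $g\in\mathcal G$ is within $\kappa$ of some member on $B$, except on a set of volume $1/n$.
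\item[\textbf{A.4}] $|\Delta|_s\le K$ and $\iint(\sqrt{f_2(x|y)}-\sqrt{f_1(x|y)})^2\,dx\,\pi_1(y)\,dy\le K\|\Delta\|^2$.
\end{itemize}

For i.i.d.\ errors with finite Fisher information, the double integral is bounded by a multiple of $\int\Delta^2\pi_1$. The second part of A.4 then holds as soon as a fixed fraction of this integral comes from the unit ball.

Assumption A.3 holds for bounded equicontinuous classes. It also holds for the balls of $|\cdot|_s$. Their members are mixtures of signed indicators of half-spaces. They are therefore uniformly within $\kappa$ of a combination of $O(\kappa^{-2})$ such indicators \cite{B92}, whose parameters can be rounded. In particular, $g_1$ and $g_2$ may both be networks of arbitrary width.

\begin{itemize}
\item[\textbf{N.3}] $\cP_0$ is the set of laws with $f_1=f_2$ that satisfy A.1 and A.2. $\cP(\delta)$ is the set of laws that satisfy A.1--A.4, $\|\Delta\|\ge\delta$ and $\eta n<m<(1-\eta)n$. Constants $c,C>0$ may change from line to line. They depend only on $d,s,K,\eta,\mathcal G$ and on their subscripts.
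\end{itemize}

\subsection{Construction and properties of the network}\label{sec:net}

We do not try to estimate $\Delta$. It is enough to find a function $u$ of bounded variance whose mean differs as much as possible between the regimes.

\begin{itemize}
\item[\textbf{N.4}] Let $n_0=\lfloor\eta n/20\rfloor$ and $I_0=(10n_0,n-10n_0]$. For $j=1,\dots,4$ let $I_j=((2j-1)n_0,2jn_0]$ and $I_j'=n+1-I_j$. Let $\E_z$ be the expectation under the density $f_z(x|y)\pi_z(y)$, and put
\[
Du=\E_2u-\E_1u,\qquad D_ju=\frac1{n_0}\sum_{t\in I_j'}u(Z_t)-\frac1{n_0}\sum_{t\in I_j}u(Z_t).
\]
Finally, let $v_n=\delta_n^2/\log n$. Note that $nv_n\ge n^c$ for large $n$.
\end{itemize}

Our activation function is $\varphi=\Phi^{(s+d)}$, where $\Phi\in C_c^\infty(-1,1)$ is scaled so that $(2\pi)^{d-1}\int|\hat\varphi(t)|^2|t|^{-d}dt=1$. For $\lambda=(a,b)\in\R^{d+1}$ let $\varphi_\lambda(y)=\varphi(\langle a,y\rangle+b)\one_B(y)$.

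\emph{Step 1: a crude pilot.} If $p=0$, put $\hat g=0$. Otherwise take $\mathcal M$ from A.3, truncated at $\pm K^2$, for a small constant $\kappa$ that is fixed in \eqref{signal}. For $g,g'\in\mathcal M$ let $E(g,g')=\{y\in B:|g-g'|>4\kappa\}$. Say that $g$ beats $g'$ if
\[
\sum_{t\in I_1}\one_{E(g,g')}(Y_t)\,\sign\big((g-g')(Y_t)\big)\Big(X_t-\frac{g+g'}2(Y_t)\Big)>0 .
\]
The score of $g'$ is the largest volume of $E(g,g')$ among the $g$ that beat $g'$, or zero if there is none. Let $\hat g$ have minimal score. This is a tournament in the manner of Birg\'e \cite{Bi}. Put $q_\lambda(x,y)=(x-\hat g(y))\varphi_\lambda(y)$.

\emph{Step 2: selection of neurons.} Let $\Lambda=\{|a|\le1/v_n,\ |b|\le2|a|+1\}$. For $1\le R\le1/v_n$ put
\[
S=\{\lambda\in\Lambda:\ |a|\le R\ \text{ or }\ |D_2q_\lambda|>\tau(a)\},\qquad \tau(a)=\frac{(|a|/R)^{1/4}}{\sqrt{n|a|}} .
\]

\emph{Step 3: output weights.} Put $\nu(\lambda)=\one_S(\lambda)D_3q_\lambda$ and, with $0/0=0$,
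\[
u_R=\frac1{\|\nu\|_2}\int\nu(\lambda)\,q_\lambda\,d\lambda .
\]

Thus $u_R$ is a residual times a network with one hidden layer. If the integral is replaced by a Monte Carlo average over $h$ uniformly drawn neurons, the network changes in $L^2$ by a mean square of at most $C|\Lambda|/h$. A polynomial number of neurons therefore suffices.

\begin{Proposition}\label{prop}
For every $\alpha>0$ there is $C_\alpha$ such that the following holds for large $n$. Let $\delta\ge\delta_n$ and $R(\delta)\le R\le1/v_n$, where
\[
R(\delta)=\max\big\{1,\ (C_\alpha/(n\delta^4))^{1/(2s-1)}\big\}.
\]
Then under every law in $\cP(\delta)$, with probability at least $1-\alpha$,
\[
Du_R\ge c_\alpha\Big(\frac1{\delta^2}+\frac{R^d}{n\delta^4}\Big)^{-1/2}.
\]
For $R\le2R(\delta)$ the right side is at least $c_\alpha'\,r_n(\delta)^{-1/2}$.
\end{Proposition}

Since $R(\delta)=O(\sqrt n)$, we have $2R(\delta)\le1/v_n$ for large $n$.

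\section{Change point procedures}\label{sec:proc}

\subsection{Asymptotics of the test statistics}\label{sec:test}

For a function $u$ let $\bar u$ be the average of $u(Z_t)$ over $I_0$, and put
\[
\mathcal C_k(u)=\sum_{t\in I_0,\ t\le k}\big(\bar u-u(Z_t)\big),\qquad k\in I_0 .
\]

\begin{Theorem}\label{thm:test}
Let $\alpha\in(0,1)$ and let $n$ be large.
\begin{itemize}
\item[a)] For a suitable $R\asymp n^{1/(d+2s-1)}$, the test that rejects if $\max_k\mathcal C_k(u_R)>C_\alpha\sqrt n$ has level $\alpha$ on $\cP_0$ and power at least $1-\alpha$ on $\cP(C_\alpha'\delta_n)$.
\item[b)] For every test, the maximal error probabilities on $\cP_0$ and on $\cP(c_\alpha\delta_n)$ add up to at least $1-\alpha$.
\end{itemize}
\end{Theorem}

We compare this with statistics of the form
\[
T_n=\max_{1\le k<n}\frac{w(k/n)}{\sqrt n}\Big\|\sum_{t\le k}\big(q(Z_t)-\bar q\big)\Big\|_A,\qquad
w(u)=\frac{\one\{\eta'<u<1-\eta'\}}{(u(1-u))^{\gamma}} .
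\]
Here $q$ is vector valued, $\bar q$ is its sample mean, $A$ is positive semi-definite and $\|x\|_A^2=x\T Ax$. We take $\eta'\in[0,1/2)$ and $\gamma\in[0,1/2]$ such that $w$ is bounded, that is, $\eta'>0$ or $\gamma=0$.

The test $T_n^2>\hat c$ is called \emph{order-blind} if $q$, its dimension, $A$ and $\hat c$ are measurable functions of the unordered sample $\{Z_1,\dots,Z_n\}$ and an independent random seed. This includes the statistic of \cite{KS} with a fixed $A$ or with the inverse of the pooled covariance matrix. It also includes networks of any depth and any width, however they are selected and trained on the shuffled data.

To measure the null fluctuations, let $H_{ik}=(q(Z_i)-\bar q)\T A(q(Z_k)-\bar q)$ and
\begin{equation}\label{defM}
\bar H=\frac{\tr H}{n-1},\qquad M=H-\bar H\Big(\mathrm{Id}-\frac{\one\one\T}n\Big),\qquad \hat\sigma=\frac{\|M\|_F}n .
\end{equation}
We have $\hat\sigma\le\|A^{1/2}\hat\Sigma A^{1/2}\|_F$, where $\hat\Sigma$ is the empirical covariance matrix of $q$. Hence $\hat\sigma$ is at most $\sqrt8$ times the standard deviation of the squared $A$-norm, at time $1/2$, of a Brownian bridge with covariance $\hat\Sigma$.

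\begin{Theorem}\label{thm:score}
Let $p=0$, restrict $\cP_0$ and $\cP(\delta)$ to i.i.d.\ regressors, and put
\[
\dsc=n^{-(2s-1)/(d+4s-2)} .
\]
\begin{itemize}
\item[a)] If $\delta=o(\dsc)$, then for all order-blind tests and all $\epsilon>0$,
\begin{equation}\label{blind}
\inf_{P\in\cP(\delta)}P(T_n^2>\hat c+\epsilon\hat\sigma)\le\sup_{P\in\cP_0}P(T_n^2>\hat c)+o(1).
\end{equation}
\item[b)] For every $\alpha\in(0,1)$ there is an order-blind test with $\eta'=\eta$ and $\gamma=1/2$ that has level $\alpha$ on $\cP_0$ and satisfies $P(T_n^2>\hat c+\hat\sigma)\ge1-\alpha$ on $\cP(C_\alpha\dsc)$ for large $n$.
\item[c)] Let $s=1$, $d\ge2$ and $\delta=n^{-b}$ with $b>2/(d+4)$. Then \eqref{blind} holds even if the infimum is restricted to laws with i.i.d.\ standard normal errors that are independent of the regressors.
\end{itemize}
\end{Theorem}

The alternatives used for a) have error laws that depend on the regressors and the regime. Part c) shows that the curse of dimensionality does not rely on this. In both cases the law of the pooled sample is the same for many nearly orthogonal changes, so training on it cannot tell which of them to look for.

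\subsection{Change point estimator}\label{sec:est}

Let $\hat m(u)=\argmax_{k\in I_0}\mathcal C_k(u)$, and recall $r_n$ from \eqref{rate}.

\begin{Theorem}\label{thm:loc}
Let $n$ be large.
\begin{itemize}
\item[a)] For $\alpha>0$, all $\delta\ge\delta_n$ and $R=R(\delta)$ as in Proposition~\ref{prop},
\[
\sup_{P\in\cP(\delta)}P\big(|\hat m(u_R)-m|>C_\alpha'\,r_n(\delta)\big)\le2\alpha .
\]
\item[b)] There is $c>0$ such that for all $\delta_n\le\delta\le c$ and every estimator $\tilde m$,
\[
\sup_{P\in\cP(\delta)}P\big(|\tilde m-m|\ge c\,r_n(\delta)\big)\ge1/4 .
\]
This remains true if it is known that $g_1=0$ and that the errors are i.i.d.\ standard normal.
\end{itemize}
\end{Theorem}

The parameter $R$ can be chosen from the data, and this also yields a confidence interval. Let $J$ be the smallest odd integer above $\log\log n$. Cut $I_4$ and $I_4'$ into $2J$ pieces of equal length, up to rounding, and keep every second piece. This gives $J$ differences of sample means of $u_R$. Let $\tilde D_R$ be their median, and let $\hat R$ maximize $\tilde D_R$ over the powers of two in $[1,1/v_n]$.

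\begin{Theorem}\label{thm:adapt}
For suitable constants $C_1,C_2$ put $\hat D=(\tilde D_{\hat R}-C_1\sqrt{J/n})_+$. The interval
\[
\hat m(u_{\hat R})\pm C_2/(\alpha\hat D^2)
\]
covers $m$ with probability at least $1-\alpha-o(1)$, uniformly over all laws that satisfy A.1, A.2 and $\eta n<m<(1-\eta)n$. If $r_n(\delta)\log\log n=o(n)$, then its length and the error $\hat m(u_{\hat R})-m$ are $O_P(r_n(\delta))$, uniformly over $\cP(\delta)$.
\end{Theorem}

\section{Comparison of the rates}\label{sec:comp}

The two terms of \eqref{rate} balance at
\[
\delta_n^*=n^{-(d+2s-1)/(4d+4s-2)} .
\]
For $s=2$ this is, up to logarithms, the minimax rate for estimating a function in the ball \cite{PN}. Above $\delta_n^*$ the oracle rate $\delta^{-2}$ is attainable. Between $\delta_n$ and $\delta_n^*$ the error is of order $n(\delta_n/\delta)^{4+4\beta}$.

The unthresholded part of $u_R$ has about $R^d$ degrees of freedom. For $R=R(\delta)$ this number grows from $n^{d/(2d+2s-1)}$ at $\delta_n^*$ to $n^{d/(d+2s-1)}$ at $\delta_n$. Below $\delta_n^*$ the noise level $R^d/n$ exceeds the signal $\delta^2$. In this sense the network is overfitted.

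The table lists the exponents $b$ in $n^{-b}$ for $s=1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
&general $d$&$d=1$&$d=3$&$d=10$&$d\to\infty$\\\midrule
detection, $\delta_n$&$(d+2)/(4d+4)$&$3/8$&$5/16$&$3/11$&$1/4$\\
oracle localization, $\delta_n^*$&$(d+1)/(4d+2)$&$1/3$&$2/7$&$11/42$&$1/4$\\
order-blind tests, $\dsc$&$1/(d+2)$&$1/3$&$1/5$&$1/12$&$0$\\\bottomrule
\end{tabular}
\end{center}
For $d\ge2$ there are thus sizes $\delta$ at which all changes in $\cP(\delta)$ can be located at the oracle rate, while no order-blind test separates them all from the null hypothesis.

\section{Conclusion}

Under A.1--A.4, changes of network form can be located at the rate \eqref{rate} and no faster. In the setting of Theorem~\ref{thm:score}, tuning the width and the matrix $A$ on the pooled sample does not give an optimal test. Our procedure differs in that it trains the network on the contrast between early and late observations.

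Some questions remain open. The constants depend on $d$ and are not optimized, and we do not derive a limit distribution. Theorem~\ref{thm:score} contains the margin $\epsilon\hat\sigma$. It does not cover unbounded weight functions or matrices that use the time order, such as the split covariance estimator in the simulations of \cite{KS}. An autoregressive version would need a different definition, because the unordered lag vectors determine the order.

\part*{Attachment}
\section{Proofs}

\subsection{Proofs of Section \ref{sec:model}: the network}

Put $\ell=\max(p,1)$. By A.1, $|g_z|\le K^2$ on $B$, and the conditional density of $Y_{t+\ell}$ given $\F_t$ is at most $K^{p+1}$. The same bound then holds for $\pi_z$, for $\pi_1P_2^j$ and for the density of $Y_t$, $t>\ell$. We write $P_z^j(y,\cdot)-\pi_z=(P_z^{j-\ell}(y,\cdot)-\pi_z)P_z^\ell$ and obtain from A.2 that, for $j\ge\ell$,
\begin{equation}\label{dens}
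P_z^j(y,\cdot)-\pi_z\ \text{ has a density bounded by }\ C(1+|y|)e^{-j/K}.
\end{equation}

The stretches in N.4 are separated by at least $n_0$ steps. By A.2 we may therefore treat them as independent, with $I_j$ and $I_j'$ stationary in regime 1 and 2 for $j\ge1$, and with the law of $I_0$ unchanged. This alters every probability by a uniform $o(1)$. The same applies to the pieces of $I_4$ and $I_4'$.

\begin{Lemma}\label{lem:mom}
Let $u(x,y)=(x-g(y))G(y)$, where $|g|\le K^2$ and $G=0$ outside $B$. Put $\xi_t=u(Z_t)-\E_zu$, where $z$ is the regime at time $t$. Let $I\subset(\ell,n]$ be an interval.
\begin{itemize}
\item[a)] $\E\max_{I'}|\sum_{t\in I'}\xi_t|^2\le C|I|\,\|G\|_2^2$, where $I'$ runs over the subintervals of $I$.
\item[b)] Suppose that the process is stationary, that $|G|\le1$, and that $G$ vanishes outside a set of volume at most $v$, where $v\ge v_n$. Then $\E|\sum_{t\in I}\xi_t|^r\le C_r(nv)^{r/2}$ for every $r>2$.
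\end{itemize}
\end{Lemma}

\begin{proof}
a) We use the argument of McLeish \cite{Mc}. After splitting at $m$, we may assume that $I$ lies in one regime. Let $t_0=\min I$. For $-1\le j\le t-t_0$ we have
\[
\|\E[\xi_t|\F_{t-j}]\|_{L^2}\le Ce^{-j/K}\|G\|_2 .
\]
This follows from \eqref{dens} if $j\ge\ell$, and from the bounded density of $Y_t$ otherwise. Now write
\[
\xi_t=\E[\xi_t|\F_{t_0}]+\sum_{j=0}^{t-t_0}\big(\E[\xi_t|\F_{t-j+1}]-\E[\xi_t|\F_{t-j}]\big).
\]
For fixed $j$ the summands are martingale differences in $t$. Apply Doob's inequality for each $j$ and add the resulting $L^2$-norms.

b) Cut $I$ into blocks of length $\lceil\log^2n\rceil$. By A.2, the odd blocks agree with independent copies outside an event of probability $Cne^{-\log^2n/K}$, and so do the even blocks. This event is negligible by the Cauchy--Schwarz inequality, since all moments of the sums grow polynomially. We have $\E|\xi_t|^r\le C_rv$. Rosenthal's inequality and a) give the bound $C_r((nv)^{r/2}+nv\log^{2r}n)$. The claim follows because $nv\ge n^c$.
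\end{proof}

The next lemma controls the feedback of the change on the regressors.

\begin{Lemma}\label{lem:feed}
Under A.1, A.2 and A.4, $\|\Delta\one_B\|_2+\|(\pi_2-\pi_1)\one_B\|_2\le C\|\Delta\|$.
\end{Lemma}

\begin{proof}
For $y\in B$, the Cauchy--Schwarz inequality and A.1 give $\Delta(y)^2\le C\int(\sqrt{f_2}-\sqrt{f_1})^2dx$. Since $\pi_1\ge1/K$ on $B$, A.4 bounds the first term.

For the second term let $\mu=\pi_1P_2-\pi_1$, so that $\pi_2-\pi_1=\sum_{j\ge0}\mu P_2^j$. By A.4 and data processing, the Hellinger distance between $\pi_1P_2^{j+1}$ and $\pi_1P_2^j=\pi_1P_1P_2^j$ is at most $C\|\Delta\|$. Both have bounded densities, so $\|\mu P_2^j\|_2\le C\|\Delta\|$. We use this for $j<\ell$.

The moment bounds in A.2 and the Cauchy--Schwarz inequality give $\int(1+|y|)\,d|\mu|\le C\|\Delta\|$. As $\mu$ has total mass zero, \eqref{dens} bounds the density of $\mu P_2^j$ by $Ce^{-j/K}\|\Delta\|$ for $j\ge\ell$. Summation over $j$ finishes the proof.
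\end{proof}

\begin{Lemma}\label{lem:pilot}
Let $p\ge1$ and assume A.1--A.3. With probability $1-o(1)$, uniformly, $|\hat g-g_1|\le5\kappa$ on $B$ except on a set of volume $2v_n$.
\end{Lemma}

\begin{proof}
Let $g^*\in\mathcal M$ approximate $g_1$ as in A.3. Suppose that $E(g^*,g')$ has volume $v>v_n$. On this set, except for a volume $1/n$,
\[
\sign(g^*-g')\Big(g_1-\frac{g^*+g'}2\Big)\ge\frac{|g^*-g'|}2-\kappa\ge\kappa .
\]
So the sum that compares $g^*$ with $g'$ has mean at least $cnv$. By Lemma~\ref{lem:mom} b), it is positive except with probability $C_r(nv_n)^{-r/2}$. For large $r$, a union bound shows that $g^*$ beats all such $g'$ with probability $1-o(1)$.

On this event, all such $g'$ have a score above $v_n$. The score of $g^*$ is at most $v_n$, since two functions cannot beat each other. Hence $E(g^*,\hat g)$ has volume at most $v_n$.
\end{proof}

Let $WF(\lambda)=\int F\varphi_\lambda\,dy$. Fix a smooth $\chi$ with $0\le\chi\le1$ that equals one on the unit ball and has compact support in the interior of $B$. Note that $\varphi_\lambda=0$ if $|b|>2|a|+1$, and that the support of $\varphi_\lambda$ has volume at most $C/(1+|a|)$.

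\begin{Lemma}\label{lem:ridge}
\begin{itemize}
\item[a)] $W$ is an isometry from $L^2(B)$ into $L^2(\R^{d+1})$. Hence $\|\int\nu(\lambda)\varphi_\lambda\,d\lambda\|_2\le\|\nu\|_2$.
\item[b)] Let $F=\chi\Delta$ with $|\Delta|_s\le K$, and let $\rho\ge1$. With the surface measure $\sigma$ on $\{|a|=\rho\}$,
\[
\sup_{|a|=\rho,\ b}|WF(a,b)|\le C\rho^{-s},\qquad \int_{|a|=\rho}\int|WF(a,b)|\,db\,d\sigma(a)\le C\rho^{-s}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
a) The Fourier transform of $WF(a,\cdot)$ is $\hat\varphi(t)\hat F(-ta)$. Plancherel's theorem in $b$, followed by integration in $a$, gives $\|WF\|_2=\|F\|_2$ by the scaling of $\varphi$. The second claim follows by duality.

b) It suffices to treat $F=\chi\,\psi(\langle\omega,\cdot\rangle)$ with $\sup|\psi|+\mathrm{TV}(\psi^{(s-1)})\le1$. Write $a=\rho\omega'$, and let $\vartheta$ be the angle between $\omega$ and $\omega'$. If $\sin\vartheta>0$, choose a unit vector $e\perp\omega$ with $\langle e,\omega'\rangle=\sin\vartheta$. For $j=0$, and for $j=d$ if $\sin\vartheta>0$,
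\[
\varphi(\langle a,y\rangle+b)=\rho^{-s}(\rho\sin\vartheta)^{-j}\,\partial_{\omega'}^s\partial_e^j\big[\Phi^{(d-j)}(\langle a,y\rangle+b)\big].
\]
Integrate by parts. The derivatives $\partial_e$ act only on $\chi$, so $\partial_{\omega'}^s\partial_e^jF$ is a measure of total variation at most $C$. The case $j=0$ gives the first bound. Both cases together give
\[
\int|WF(a,b)|\,db\le C\rho^{-s}\min\{1,(\rho\sin\vartheta)^{-d}\}.
\]
The integral of the minimum over the sphere of radius $\rho$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
By monotonicity in $\delta$ we may assume $\delta=\|\Delta\|$ for the main inequality. If $p\ge1$, condition on a pilot as in Lemma~\ref{lem:pilot}. Put
\[
\theta=\big(\Delta\pi_2+(g_1-\hat g)(\pi_2-\pi_1)\big)\one_B,\qquad \Theta=W\theta,\qquad F=\chi\Delta .
\]
Then $Dq_\lambda=\Theta(\lambda)$. Lemmas~\ref{lem:feed} and \ref{lem:ridge} a) give $\|F\|_2\le C\delta$ and
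\begin{equation}\label{signal}
\int\Theta\,WF\,d\lambda=\int\theta F\,dy\ge\frac{\delta^2}K-C\kappa\delta^2-Cv_n\ge\frac{\delta^2}{2K},
\end{equation}
where we fix $\kappa$ by $C\kappa=1/(4K)$. For $p=0$ we have $\pi_1=\pi_2$, and \eqref{signal} is immediate. By Lemma~\ref{lem:mom} b), for all $r\ge1$,
\begin{equation}\label{noise}
\E|D_jq_\lambda-\Theta(\lambda)|^r\le C_r\big(n(1+|a|)\big)^{-r/2},\qquad\lambda\in\Lambda,\ j=2,3 .
\end{equation}

\emph{The selected neurons carry the signal.} Since $\theta$ is bounded, $|\Theta|\le C/|a|$. Lemma~\ref{lem:ridge} b) gives $\int_{\Lambda^c}|\Theta\,WF|\le Cv_n=o(\delta^2)$. On $\Lambda\setminus S$ we have $|a|>R$ and $|\Theta|\le\tau+|D_2q_\lambda-\Theta|$. Hence, by \eqref{noise},
\[
\E\int_{\Lambda\setminus S}|\Theta\,WF|\le\frac{C}{\sqrt n\,R^{1/4}}\int_R^\infty\rho^{-s-1/4}\,d\rho\le\frac{CR^{1/2-s}}{\sqrt n}\le\frac{C\delta^2}{\sqrt{C_\alpha}} .
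\]
Take $C_\alpha$ large. By \eqref{signal} and Markov's inequality, $\int_S\Theta\,WF\ge\delta^2/(4K)$ with probability at least $1-\alpha/4$. On this event the Cauchy--Schwarz inequality yields
\[
\mathcal E:=\int_S\Theta^2\,d\lambda\ge c\delta^2 .
\]

\emph{Few neurons are selected.} Let $\mathcal N=\int_S(1+|a|)^{-1}d\lambda$. The part with $|a|\le R$ is at most $CR^d$. If $\lambda\in S$ and $|a|>R$, then $|\Theta|>\tau/2$ or $|D_2q_\lambda-\Theta|>\tau/2$. In the first case $(1+|a|)^{-1}\le4n\Theta^2$. By \eqref{noise} with $r=4d+4$, the second case has probability at most $C(|a|/R)^{-d-1}$. Its expected contribution to $\mathcal N$ is therefore at most $CR^d$. So, with probability at least $1-\alpha/4$,
\[
\mathcal N\le4n\mathcal E+CR^d/\alpha .
\]

\emph{The output weights.} Condition on $S$ as well. By \eqref{noise}, $\E\|\nu\|_2^2\le\mathcal E+C\mathcal N/n$. Thus $\|\nu\|_2^2\le C\alpha^{-2}(\mathcal E+R^d/n)$ with probability at least $1-\alpha/4$.

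Moreover, $\int\nu\Theta=D_3\big(\int_S\Theta q_\lambda\,d\lambda\big)$ has mean $\mathcal E$. Its variance is at most $C\mathcal E/n$ by Lemmas~\ref{lem:mom} a) and \ref{lem:ridge} a). Since $n\mathcal E\ge cn\delta_n^2\to\infty$, it exceeds $\mathcal E/2$ with probability $1-o(1)$. Altogether,
\[
Du_R=\frac{\int\nu\Theta}{\|\nu\|_2}\ge c\,\alpha\Big(\frac1{\mathcal E}+\frac{R^d}{n\mathcal E^2}\Big)^{-1/2},
\]
which proves the main inequality. The last claim follows from $(n\delta^4)^{-1}\le1+(n\delta^4)^{-1-\beta}$ and $\delta\le C$.
\end{proof}

\subsection{Proofs of Section \ref{sec:test}: change point tests}

\subsubsection{Preliminary results}

Let $\Gamma$ be the standard normal law on $\R^d$, and let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma)$.

\begin{Lemma}\label{lem:riesz}
For large $R$ there are $N\asymp R^d$ functions of the form $h_j(y)=R^{1/2}\varphi(R\langle\omega_j,y\rangle-b_j)$, $|\omega_j|=1$, such that $|h_j|_s\le CR^{s-1/2}$, $\sum_jh_j(y)^2\le CN$ for all $y$, and
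\[
\Big\|\sum_jx_jh_j\Big\|^2\ge c|x|^2,\qquad\Big\|\sum_jx_jh_j\Big\|_\Gamma^2\le C|x|^2,\qquad x\in\R^N .
\]
\end{Lemma}

\begin{proof}
Let $L$ be a large constant. In a small spherical cap, choose $\asymp(R/L)^{d-1}$ directions with mutual angles at least $L/R$. For $d=1$ take one direction. Combine each direction with the shifts $2l$, $l\in\mathbb Z$, $|l|\le R/8$. Functions with the same direction have disjoint supports in $\{|\langle\omega,y\rangle|\le1/2\}$. The first two bounds follow.

Let $F_\omega$ be the part of $\sum x_jh_j$ with direction $\omega$, and let $x_\omega$ be its coefficient vector. Let $\phi$ be either the density of $\Gamma$ or a smooth function between $\one\{|y|\le3/4\}$ and $\one\{|y|\le1\}$. Then $\int F_\omega^2\phi\asymp|x_\omega|^2$.

For two directions $\omega,\omega'$ at angle $\vartheta$, choose a unit vector $e\perp\omega'$ with $\langle e,\omega\rangle=\sin\vartheta$. Then $F_\omega=(R\sin\vartheta)^{-d}\partial_e^d\tilde F_\omega$, where $\tilde F_\omega$ has $\Phi^{(s)}$ in place of $\varphi$. Since $\partial_eF_{\omega'}=0$, integration by parts gives
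\[
\Big|\int F_\omega F_{\omega'}\phi\Big|\le(R\sin\vartheta)^{-d}\int|\tilde F_\omega F_{\omega'}\,\partial_e^d\phi|\le C(R\sin\vartheta)^{-d}|x_\omega||x_{\omega'}| .
\]
The last step uses that $|\partial_e^d\phi|$ has bounded one-dimensional marginals. Finally, $\sum_{\omega'\ne\omega}(R\sin\vartheta)^{-d}\le CL^{-d}$. For large $L$, the cross terms therefore add up to at most half of the diagonal terms.
\end{proof}

In the \emph{Gaussian submodel}, $X_t=\one\{t>m\}\Delta(Y_t)+\varepsilon_t$, and the errors and the coordinates of $Y_1,V_2,V_3,\dots$ are independent standard normal. If $|\Delta|\le1$, then A.1--A.3 hold, with A.2 following from Doeblin's condition. The double integral in A.4 is at most $\|\Delta\|_\Gamma^2/4$. For any regression functions bounded by one,
\begin{equation}\label{gdens}
\text{the density of $Y_t$ given $\F_{t-\ell}$ is at most }Ce^{-|y|^2/4}.
\end{equation}

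The following lemma yields the lower bounds for both detection and localization.

\begin{Lemma}\label{lem:kl}
Fix $\varrho\in(0,1]$, and let $n^{1/(2d+2s-1)}\le R\le n^{1/(d+2s-1)}$. There is a prior on functions $\Delta$ that satisfy $|\Delta|\le1$, A.4 and
\[
\|\Delta\|^2\ge c_0\varrho^2n^{-1/2}R^{1/2-s},
\]
with a constant $c_0\in(0,1]$, and the following holds. Let $\mathbb P_m$ be the resulting mixture in the Gaussian submodel with change point $m$. Then, uniformly in $R$ and $\ell<m\le m'\le n$,
\[
\sup_E|\mathbb P_m(E)-\mathbb P_{m'}(E)|\le C\varrho\Big(\frac{m'-m}{R^{d+2s-1}}\Big)^{1/2}+o(1).
\]
\end{Lemma}

\begin{proof}
\emph{The prior.} Let $\Delta=\sum_jx_jh_j$. The $x_j$ are independent, equal to $\pm\varrho/\sqrt n$ with probability $\varpi/2$ each, and zero otherwise. Here $N\varpi=c_1\sqrt n\,R^{1/2-s}$. For small $c_1$, the range of $R$ gives $\varpi\le1/2$ and $N\varpi\to\infty$.

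With probability $1-o(1)$, the number of non-zero $x_j$ lies between $N\varpi/2$ and $2N\varpi$. For small $c_1$, Lemma~\ref{lem:riesz} shows that $\Delta$ then has all the required properties. We take the prior conditioned on this event. At a cost of $o(1)$ we may calculate with the unconditioned one.

\emph{Truncation.} Let $\zeta=C\varrho n^{-1/4}$. Then
\begin{equation}\label{clip}
\sup_yP(|\Delta(y)|>\zeta)\le n^{-4}.
\end{equation}
For $d=s=1$ this holds because the supports are disjoint and $R\le\sqrt n$. In all other cases $R\le n^{1/3}$. The summands of $\Delta(y)$ are then bounded by $C\varrho n^{-1/3}$ and their total variance is at most $C\varrho^2(nR)^{-1/2}$, so Bernstein's inequality applies.

Let $\bar\Delta$ be $\Delta$ truncated at $\pm\zeta$. By \eqref{gdens} and \eqref{clip}, the recursions driven by $\Delta$ and $\bar\Delta$ coincide with probability $1-O(n^{-3})$. We work with $\bar\Delta$ from now on. As $|\Delta|\le C\sqrt n$, we also have $\E\|\Delta-\bar\Delta\|_\Gamma^2\le Cn^{-3}$.

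\emph{The chain rule.} Switching the change off at $p$ time points alters the law by $O(\zeta)$. We may therefore replace $\mathbb P_m$ by the law $\mathbb Q$ under which $\bar\Delta$ acts at the times in $\mathcal T=(m,m'-p]\cup(m',n]$.

Let $\mathcal B=\sigma(X_t,V_t:t>m'-p)$. These observations have the same law under $\mathbb Q$ and $\mathbb P_{m'}$. Given $\Delta$, they are independent of the earlier ones. We reveal $\mathcal B$ first and then the earlier observations in their natural order.

If $|\xi|\le\zeta\le1$ and $\xi'$ is an independent copy, the $\chi^2$-divergence of $\xi+\varepsilon$ from a standard normal $\varepsilon$ is $\E e^{\xi\xi'}-1\le(\E\xi)^2+\zeta^4$. Hence, with expectations under $\mathbb Q$,
\begin{equation}\label{chain}
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{m'})\le\sum_{m<t\le m'-p}\Big(\E\big(\E[\bar\Delta(Y_t)\,|\,\mathcal B,\F_t]\big)^2+\zeta^4\Big).
\end{equation}

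\emph{The information in the current regressor.} Let $\mathcal H$ be generated by $\mathcal B$, $(X_i)_{i<t-p}$ and $(V_i)_{i<t}$. Then $\mathcal B\vee\F_t=\mathcal H\vee\sigma(Y_t)$. Given $\mathcal H$ and $\Delta$, the density of $Y_t$ with respect to $\Gamma$ lies between $e^{-\epsilon(y)}$ and $e^{\epsilon(y)}$, where $\epsilon(y)=p\zeta(1+|y|)$.

Put $\beta_t(y)=\E[\bar\Delta(y)|\mathcal H]$. By Bayes' formula, conditioning also on $Y_t=y$ changes this value by at most $\zeta(e^{2\epsilon(y)}-1)$. So the expectation in \eqref{chain} is at most
\[
2\,\E\int\big(\beta_t^2+\zeta^2(e^{2\epsilon}-1)^2\big)e^{\epsilon}\,d\Gamma\le4\,\E\|\beta_t\|_\Gamma^2+C\zeta^4 .
\]
Here we used that $\beta_t^2\le\zeta^2(e^{2\epsilon}-1)^2$ wherever $e^\epsilon>2$. By Lemma~\ref{lem:riesz},
\[
\E\|\beta_t\|_\Gamma^2\le C\sum_j\E\big(\E[x_j|\mathcal H]\big)^2+Cn^{-3}.
\]

\emph{One coefficient at a time.} By Jensen's inequality, the $j$th term only grows if we condition on all data and on all other coefficients. Fix those coefficients, and let $L_+,L_-,L_0$ be the densities of the data for the three values of $x_j$. The second moment of the posterior mean is then
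\[
\frac{\varrho^2\varpi^2}{4n}\int\frac{(L_+-L_-)^2}{(1-\varpi)L_0+\varpi(L_++L_-)/2}\le\frac{\varrho^2\varpi^2}n\max_\pm\int\frac{L_\pm^2}{L_0}.
\]
Truncation is a contraction. Completing the squares therefore gives
\[
\int L_\pm^2/L_0\le\tilde\E\exp\Big(\frac1n\sum_{t\in\mathcal T}h_j(Y_t)^2\Big),
\]
where $\tilde\E$ refers to the recursion driven by $2\bar\Delta_\pm-\bar\Delta_0$, a function bounded by $3\zeta\le1$.

We have $h_j^2/n\le C$, and $\tilde\E[h_j(Y_t)^2|\F_{t-\ell}]\le C$ by \eqref{gdens}. Thus $\tilde\E[\exp(\ell h_j(Y_t)^2/n)|\F_{t-\ell}]\le1+C/n$. H\"older's inequality over the residue classes of $t$ modulo $\ell$ shows that $\int L_\pm^2/L_0\le C$.

Each summand in \eqref{chain} is therefore at most
\[
C\big(\varrho^2N\varpi^2/n+\zeta^4+n^{-3}\big)\le C\varrho^2R^{-(d+2s-1)},
\]
because $R^{d+2s-1}\le n$. Pinsker's inequality completes the proof.
\end{proof}

We turn to order-blind tests. The matrix $M$ in \eqref{defM} is symmetric with $M\one=0$ and $\tr M=0$. Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of $M$. Put $\xi_i(u)=\one\{U_i\le u\}-u$ and
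\begin{equation}\label{defQ}
Q(u)=\sum_{i,k}M_{ik}\one\{U_i\le u,\,U_k\le u\}=(1-2u)\sum_iM_{ii}\xi_i+\sum_{i\ne k}M_{ik}\xi_i\xi_k .
\end{equation}
If the observations are arranged in increasing order of the $U_i$, then
\begin{equation}\label{TQ}
nT_n^2=\max_k\ w(k/n)^2\Big(Q(U_{(k)})+\bar H\,\frac{k(n-k)}n\Big).
\end{equation}
On $[0,2/3]$, the processes $\xi_i(u)/(1-u)$ are independent martingales with variance $u/(1-u)$. The two sums on the right of \eqref{defQ} are thus martingales up to smooth deterministic factors. Doob's inequality and the symmetry $u\mapsto1-u$ give, conditionally on $M$ and for all $u_0\in[0,1]$ and $h>0$,
\begin{equation}\label{Qbound}
\E\sup_uQ(u)^2\le C\|M\|_F^2,\qquad\E\sup_{|u-u_0|\le h}|Q(u)-Q(u_0)|^2\le Ch\|M\|_F^2 .
\end{equation}

\begin{Lemma}\label{lem:couple}
Let $X$ and $Y$ be independent under a law $P_0$, which may depend on $n$. Let $\mu_j(x,y)=t(x)h_j(y)$, $j=1,\dots,N$, where $N\ge2$, $\E t(X)=0$ and $|\mu_j|\le1$. Suppose that $\mathbf h=(h_j(Y))_j$ satisfies
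\[
\|\E\mathbf h\mathbf h\T\|\le C,\qquad|\mathbf h|^2\le CN,\qquad\max_jh_j^2\le L .
\]
Suppose further that $\max_{i\le n}|t(X_i)|=O_P(t_n)$ for an i.i.d.\ sample, where
\[
t_n^2L\to0,\qquad t_n\log N\to0,\qquad n^2t_n^4/N\to0 .
\]
Under $P_1$, let $j$ be uniform and let $m$ be binomial $(n,1/2)$. Given these, let the observations be independent with law $(1-\mu_j)P_0$ up to time $m$ and $(1+\mu_j)P_0$ afterwards. Then for all order-blind tests and all $\epsilon>0$,
\[
P_1(T_n^2>\hat c+\epsilon\hat\sigma)\le P_0^{\otimes n}(T_n^2>\hat c)+o(1).
\]
\end{Lemma}

\begin{proof}
\emph{A coupling.} Draw $Z_1,\dots,Z_n$ from $P_0$, and independently $j$ and $U_1,\dots,U_n$. Put $a_i=\mu_j(Z_i)$. With probability $1-|a_i|$ let $U_i'=U_i$. Otherwise draw $U_i'$ uniformly from $(1/2,1)$ if $a_i>0$, and from $(0,1/2)$ if $a_i<0$.

Given $Z_i$ and $j$, the density of $U_i'$ is $1+a_i\sign(u-1/2)$. Sorting by $U$ therefore produces the law $P_0^{\otimes n}$, and sorting by $U'$ produces $P_1$. Both arrangements share $q$, $A$, $\hat c$ and $\hat\sigma$. We mark quantities built from $U'$ by a prime and show that $n(T_n'^2-T_n^2)=o_P(\|M\|_F)$. For $M=0$ the difference vanishes, so we normalize $\|M\|_F=1$.

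\emph{Comparison of $Q$ and $Q'$.} Condition on the $Z_i$, the seed and $j$. Let $M^\circ$ be $M$ with its diagonal set to zero. Put $d_i=\xi_i'-\xi_i$ and $s_i=\xi_i'+\xi_i$. Then
\[
Q'-Q=(1-2u)\sum_iM_{ii}d_i+\sum_{i\ne k}M_{ik}d_is_k .
\]
For $u\le1/2$ we have $\E d_i=\E s_i=-ua_i$, $\E d_i^2\le3u|a_i|$ and $\E s_i^2\le Cu$. Centering $d_i$ and $s_i$ shows that each of the two sums has second moment at most $Cu\,\Xi$, where
\[
\Xi=\max_i|a_i|+\Big(\sum_iM_{ii}a_i\Big)^2+|M^\circ a|^2+(a\T M^\circ a)^2 .
\]
Given which of the $U_i'$ were redrawn, all $U_i$ and $U_i'$ have constant densities on $(0,1/2)$. Hence $(d_i/u,s_i/u)$ is a martingale as $u$ decreases from $1/2$, independently in $i$. The two sums, divided by $u$ and $u^2$, are then martingales too. We apply Doob's inequality on each interval $[2^{-l-1},2^{-l}]$ and sum over $l\ge1$. The range $u\ge1/2$ is symmetric, so
\[
\E\sup_u|Q'(u)-Q(u)|^2\le C\,\Xi .
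\]

\emph{Averaging over $j$.} Let $\mathbf h_i=(h_j(Y_i))_j$. With the entrywise product $\circ$, put
\[
G_1=\sum_i\mathbf h_i\mathbf h_i\T,\qquad G_2=\sum_{i\ne k}(\mathbf h_i\mathbf h_i\T)\circ(\mathbf h_k\mathbf h_k\T),\qquad\bar t=\max_i|t(X_i)| .
\]
The matrix $M$ does not depend on $j$. The average of $\Xi$ over $j$ is therefore at most
\begin{equation}\label{avg}
\bar t\sqrt L+\bar t^{\,2}\|G_1\|/N+\bar t^{\,4}\|G_2\|/N,
\end{equation}
where $\|\cdot\|$ is the operator norm.

We use the matrix Chernoff bound \cite[Theorem 5.1.1]{Tr}. It states that independent positive semi-definite $N\times N$ matrices $B_i$ of norm at most $b$ satisfy $\E\|\sum B_i\|\le2\|\sum\E B_i\|+b\log N$. This gives
\[
\E\|G_1\|\le C(n+N\log N),\qquad\E\max_j(G_1)_{jj}\le C(n+L\log N).
\]
For $I\subset\{1,\dots,n\}$ let $G_I=\sum_{i\in I}\mathbf h_i\mathbf h_i\T$. Then $G_2$ is four times the average over all $I$ of
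\[
\sum_{k\notin I}\diag(\mathbf h_k)\,G_I\,\diag(\mathbf h_k).
\]
Given $G_I$, these summands are independent and have norm at most $L\|G_I\|$. Their mean $G_I\circ\E\mathbf h\mathbf h\T$ has norm at most $C\max_j(G_I)_{jj}$ by Schur's product theorem. We may assume $L\le CN$. A second application of the Chernoff bound then yields
\[
\E\|G_2\|\le C(n^2+LN\log^2N).
\]
So \eqref{avg} is $o_P(1)$, and $\sup_u|Q'-Q|=o_P(1)$.

\emph{Passage to the maximum.} Let $[k_1,k_2]$ be an interval of indices with $w(k/n)>0$. It may depend on the $Z_i$ and the seed. The processes $Q$ and $Q'$ are constant between their order statistics. Moreover, $U_{(k)}$ and $U_{(k)}'$ equal $k/n+o_P(1)$ uniformly in $k$, and $w^2$ is Lipschitz where it is positive. Apply \eqref{Qbound} at $u_0=k_1/n$ and $u_0=k_2/n$. It follows that the maxima of $w(k/n)^2Q(U_{(k)})$ and of $w(k/n)^2Q'(U_{(k)}')$ over $[k_1,k_2]$ both equal
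\[
\sup_{k_1/n\le u\le k_2/n}w(u)^2Q(u)+o_P(1).
\]

It remains to include the term $b_k=w(k/n)^2\bar Hk(n-k)/n$ of \eqref{TQ}. It is unimodal in $k$, with maximum $b^*$, say. For fixed $\epsilon'>0$, the sets $J_l=\{k:w(k/n)>0,\ b_k\ge b^*-l\epsilon'\}$ are thus intervals, and $nT_n^2$ is within $\epsilon'$ of
\[
b^*+\max_{l\ge0}\Big(\max_{k\in J_l}w(k/n)^2Q(U_{(k)})-l\epsilon'\Big).
\]
The same holds with primes. Since $\sup|Q|$ and $\sup|Q'|$ are $O_P(1)$, only $l=O_P(1/\epsilon')$ matter. Hence $n|T_n'^2-T_n^2|\le2\epsilon'+o_P(1)$ for every $\epsilon'>0$.
\end{proof}

\subsubsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:test}]
a) Condition on $u_R$. By Lemma~\ref{lem:ridge} a), it has the form required in Lemma~\ref{lem:mom} with $\|G\|_2\le1$. Under $\cP_0$ we obtain $\E\max_k\mathcal C_k(u_R)^2\le Cn$, which gives the level.

Under the alternative, $\mathcal C_m(u_R)\ge cn\,Du_R-O_P(\sqrt n)$ if $Du_R\ge0$. Apply Proposition~\ref{prop} with $\alpha/2$, $R=R(\delta_n)$ and $\delta=L\delta_n$, $L\ge1$. It gives $Du_R\ge c_\alpha(\delta_n^{-2}+nL^{-4})^{-1/2}$. Since $\delta_n^{-2}=o(n)$, a large constant $L$ yields the power.

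b) Use Lemma~\ref{lem:kl} with $R=n^{1/(d+2s-1)}$, $m=\lfloor n/2\rfloor$, $m'=n$ and a small $\varrho$. Then $\mathbb P_{m'}\in\cP_0$ and $\|\Delta\|^2\ge c_0\varrho^2\delta_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:score}]
In Lemma~\ref{lem:couple}, $m$ lies in $(\eta n,(1-\eta)n)$ with probability tending to one. For a) and c) it therefore suffices to exhibit suitable functions $\mu_j$.

a) Let $P_0$ be standard normal. Take the $h_j$ of Lemma~\ref{lem:riesz} with $R=n^{2/(d+4s-2)}$, so that $R^{s-1/2}=1/\dsc$. Let $t(x)=C\delta\sign(x)$ and $L=CR$. The change $\Delta$ is a constant multiple of $\delta h_j$, and we choose the constant so that $\|\Delta\|\ge\delta$.

Then $|\Delta|_s\le C\delta/\dsc\to0$. The double integral in A.4 is at most $C\|\Delta\|_\Gamma^2\le K\|\Delta\|^2$. With $t_n=\delta$ we have $t_n\log N\to0$ and
\[
t_n^2L\le C(\delta/\dsc)^2\to0,\qquad n^2t_n^4/N\le C(\delta/\dsc)^4\to0 .
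\]

c) Let $Y$ be uniform on $[-2,2]^d$ and $h_j(y)=\sign\cos(\pi\langle j,y\rangle/2)$. Here $j$ runs over the primitive vectors of $\mathbb Z^d$ with $|j|\le c/\delta$, one from each pair $\pm j$. Then $N\asymp\delta^{-d}$. For non-parallel $j$ and $j'$, the variables $\langle j,Y\rangle$ and $\langle j',Y\rangle$ are independent and uniform modulo $4$. So the $h_j$ are orthonormal, and $L=1$.

Under $P_0$ let $X$ have the law $\frac12N(\delta',1)+\frac12N(-\delta',1)$, and put $t(x)=\tanh(\delta'x)$. Under $(1\pm\mu_j)P_0$ we then have $X=\pm\delta'h_j(Y)+\varepsilon$ with an independent standard normal $\varepsilon$. Choose $\delta'\asymp\delta$ so that $\|\Delta\|=\delta$. For small $c$ we have $|\Delta|_1\le1$, and A.4 holds. The conditions of Lemma~\ref{lem:couple} are met with $t_n=\delta\sqrt{\log n}$, since $n^2\delta^{d+4}\log^2n\to0$.

b) Let $\delta=L\dsc$ with a constant $L\ge1$, and define $R$ by $R^{1/2-s}=c\delta$ with a small $c$. Let $\mathbf q_t$ be the element $\lambda\mapsto X_t\varphi_\lambda(Y_t)$ of $L^2(\{|a|\le R\})$. Its mean changes by the restriction $\Theta_R$ of $W\theta$, where $\theta=\Delta\pi_1\one_B$. For $F=\chi\Delta$, Lemma~\ref{lem:ridge} b) gives $\int_{|a|>R}(WF)^2\le CR^{1-2s}$. Hence
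\[
\|\Delta\|^2/K\le\int\theta F\le C\|\Delta\|\,\|\Theta_R\|_2+C\|\Delta\|R^{1/2-s},
\]
and so $\|\Theta_R\|_2\ge c\delta$.

Let $G_{ik}=\langle\mathbf q_i,\mathbf q_k\rangle$ for $i\ne k$, $G_{ii}=0$, and $g_0=\max_i\|\mathbf q_i\|_2^2$. The matrix $G+g_0\mathrm{Id}$ is positive semi-definite, and the $Z_i$ are almost surely distinct. It is therefore the Gram matrix of an order-blind map $q$ into $\R^n$. We use this map with $A=\mathrm{Id}$ and $\hat c=\bar H+C\alpha^{-1/2}\hat\sigma$. For $\gamma=1/2$ the second term in \eqref{TQ} contributes exactly $n\bar H$. By exchangeability and \eqref{Qbound}, the level is at most $\alpha$.

By Lemma~\ref{lem:ridge} a), the second moment operator of $\mathbf q_t$ has norm at most $C$. Its trace is at most $CR^d$. Thus $\|\E\mathbf q_t\|_2\le C$ and $\E G_{ik}^2\le CR^d$. Consequently
\[
\hat\sigma\le\frac{\|G\|_F}n=O_P(R^{d/2}),\qquad g_0-\bar H=\frac{\one\T G\one}{n(n-1)}=O_P(R^{d/2}).
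\]
With $e_t=\one\{t\le m\}-m/n$, the index $k=m$ gives
\[
T_n^2\ge g_0+\frac n{m(n-m)}\sum_{i\ne k}e_ie_kG_{ik}.
\]
Split each $\mathbf q_t$ into its mean and a centered part, and note that $\sum_te_t\E\mathbf q_t=-m(n-m)\Theta_R/n$. The variances of the linear and the bilinear term then give, uniformly,
\[
T_n^2-\bar H\ge cn\|\Theta_R\|_2^2-O_P\big(\sqrt n\,\|\Theta_R\|_2+R^{d/2}\big).
\]
Finally, $n\delta^2/R^{d/2}\ge cL^2$ and $n\delta^2\to\infty$. A large $L$ proves the claim.
\end{proof}

\subsection{Proofs of Section \ref{sec:est}: change point estimator}

\subsubsection{Preliminary results}

\begin{Lemma}\label{lem:cusum}
Assume A.1, A.2 and $\eta n<m<(1-\eta)n$. Let $u$ be a non-random function as in Lemma~\ref{lem:mom} with $\|G\|_2\le1$ and $Du>0$. Then for all $x>0$,
\[
P(|\hat m(u)-m|\ge x)\le\frac C{x\,(Du)^2}.
\]
\end{Lemma}

\begin{proof}
We may assume $1\le x\le n$. Each regime occupies at least a fraction $\eta/2$ of $I_0$. By Lemma~\ref{lem:mom} a),
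\[
\E_1u+\eta Du/4\le\bar u\le\E_2u-\eta Du/4
\]
except with probability $C/(n(Du)^2)$. On this event, $\mathcal C_k(u)\ge\mathcal C_m(u)$ forces the sum of the centered variables $\xi_t$ between $k$ and $m$ to have modulus at least $\eta|k-m|Du/4$. By Lemma~\ref{lem:mom} a), this happens for some $k$ with $2^jx\le|k-m|<2^{j+1}x$ with probability at most $C/(2^jx(Du)^2)$. Sum over $j\ge0$.
\end{proof}

\subsubsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
a) Condition on $u_R$, and combine Proposition~\ref{prop} with Lemma~\ref{lem:cusum}.

b) Let $m=\lfloor n/2\rfloor$ and $m'=m+\lceil2c\,r_n(\delta)\rceil$. As $r_n(\delta)\le2n$, both are admissible change points for small $c$. It suffices to find two mixtures of laws in $\cP(\delta)$, with change points $m$ and $m'$, whose probabilities differ by at most $1/2$ on every event.

Define $R$ by $c_0n^{-1/2}R^{1/2-s}=\delta^2$. Since $\delta\ge\delta_n$ and $c_0\le1$, we have $R\le n^{1/(d+2s-1)}$. Moreover,
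\[
R^{d+2s-1}\asymp(n\delta^4)^{-1-\beta},\qquad\delta^2R^{d+2s-1}\asymp\big(R^{2d+2s-1}/n\big)^{1/2}.
\]
If $R\ge n^{1/(2d+2s-1)}$, then $r_n(\delta)\asymp R^{d+2s-1}$. Lemma~\ref{lem:kl} with $\varrho=1$ provides mixtures at distance $C\sqrt c+o(1)$.

Otherwise $r_n(\delta)\asymp\delta^{-2}$. Take a constant $\Delta$ with $\|\Delta\|=\delta$ in the Gaussian submodel. The Kullback--Leibler divergence between the two laws is at most $C(m'-m)\delta^2\le C(c+\delta^2)$. In both cases a small $c$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Condition on all the $u_R$, and put $\epsilon_n=C_1\sqrt{J/n}$. By Lemma~\ref{lem:mom} a) and a suitable choice of $C_1$, each of the $J$ independent differences is within $\epsilon_n$ of $Du_R$ except with probability $1/(4e^4)$. Their median is within $\epsilon_n$ of $Du_R$ except with probability $2^J(4e^4)^{-J/2}\le\log^{-2}n$. There are $O(\log n)$ values of $R$. So, with probability $1-o(1)$,
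\[
Du_{\hat R}\ge\tilde D_{\hat R}-\epsilon_n\ge\max_RDu_R-2\epsilon_n .
\]

If $\hat D=0$, the interval is the whole line. Otherwise its coverage follows from the first inequality and Lemma~\ref{lem:cusum}, applied conditionally on the stretches other than $I_0$.

Now let $r_n(\delta)\log\log n=o(n)$. Then $\delta\ge\delta_n$ for large $n$, and $\epsilon_n=o(r_n(\delta)^{-1/2})$. One of the powers of two lies in $[R(\delta),2R(\delta)]$. Proposition~\ref{prop} and the second inequality give $\hat D^{-2}=O_P(r_n(\delta))$. This bounds the length of the interval. Since $\alpha$ is arbitrary, it also bounds the error of the estimator.
\end{proof}

\end{document}
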